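\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Exact Recovery of Constrained Sparse Vectors via Constrained Matching Pursuit: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained matching pursuit extends orthogonal matching pursuit (OMP) to sparse vectors lying in a prescribed set. Shen and Mousavi gave sufficient conditions for its uniform success on convex, coordinate projection admissible sets. This paper proves their theorem, with the same hypotheses and constants, by a short and self-contained argument. We never solve the coordinate-wise subproblems of the algorithm. Instead, we find one good coordinate by averaging and test one feasible step along it. The same argument shows that the recovery condition known for coordinate cones suffices on every box containing the origin, including boxes to which the original theorem does not apply. We also reprove the counterexample of Shen and Mousavi for the OMP on a support of size three, using a rational matrix and two linear identities.
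\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}

Recovering a sparse vector from few linear measurements is a basic problem in signal processing and statistics \cite{FR}. A standard greedy method for it is orthogonal matching pursuit (OMP), which alternately adds an index to the current support and refits the data on that support. Its success is guaranteed on a fixed support by Tropp's exact recovery condition \cite{Tropp}, and on all supports of a given size by bounds on the restricted isometry constant \cite{Mo, MoShen}.

Many sparse signals also obey sign constraints or bounds. For such signals, Shen and Mousavi \cite{SM} introduced constrained matching pursuit and the class of coordinate projection (CP) admissible sets. Their main result \cite[Theorem 6.1]{SM} gives conditions for uniform exact recovery on convex CP admissible sets. Its proof, the only one we know of, extends the argument of Mo and Shen \cite{MoShen} for the OMP. It solves each constrained coordinate-wise problem in closed form, sorts the coordinates into six classes, and carries the five classes that can occur through two chains of estimates.

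This paper gives a shorter proof. The decrease of the squared residual caused by a step along a coordinate is a quadratic polynomial in the step, and this polynomial does not involve the constraint set. Summing these polynomials at suitable trial steps singles out one coordinate, and the hypotheses on the boundary of the set are then used only to check that one step is feasible. Averaging trial steps over the missing support is a known device for unconstrained greedy methods; see Shalev-Shwartz, Srebro and Zhang \cite{SSZ} and Zhang \cite{ZhangFoBa}, \cite[Lemma A.3]{ZhangOMP}. From \cite[Proposition 4.5]{SM} we keep, and reprove, the idea of comparing the current fit with a coordinate projection of the signal. As a byproduct, we obtain a recovery condition for boxes that does not involve their side lengths. We also give a short proof of the counterexample \cite[Theorem 5.2]{SM}, originally verified through Motzkin's transposition theorem, eight sign patterns, and a separate computation for each iteration.

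Section~\ref{sect:prelim} recalls the algorithm and a criterion for exact support recovery. Section~\ref{sect:fixed} treats the counterexample. Section~\ref{sect:uniform}, which does not depend on Section~\ref{sect:fixed}, proves the uniform recovery theorem and the result for boxes. Section~\ref{sect:conclusion} concludes.

{\it Notation}. We write $A_{\bullet j}$ for column $j$ of $A\in\mathbb R^{m\times N}$, $A_{\bullet\Scal}$ for the submatrix with column set $\Scal$, and $\mathbf e_j$ for the $j$th standard basis vector. Throughout, $\|A_{\bullet j}\|_2=1$ for all $j$, and $1\le K<N$. The set $\Sigma_K$ consists of the vectors in $\mathbb R^N$ with at most $K$ nonzero entries. The vector $\pi_\Jcal(x)$ agrees with $x$ on $\Jcal$ and vanishes elsewhere. We put $a_\pm:=\max(\pm a,0)$ and $\min\emptyset:=+\infty$. The symbol $\subset$ always means proper inclusion.

%----------------------------------------------------------------------
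\section{Constrained Matching Pursuit: Definitions and Preliminary Results} \label{sect:prelim}

Let $\Pcal\subseteq\mathbb R^N$ be closed with $0\in\Pcal$. For $u,v\in\Pcal$ and an index $j$, put
\[
 \mathbb I_j(v):=\{s\in\mathbb R \mid v+s\,\mathbf e_j\in\Pcal\},\qquad
 f^*_j(u,v):=\min_{s\in\mathbb I_j(v)}\|A(u-v)-sA_{\bullet j}\|_2^2 .
\]
We call $v$ a {\em best fit of $u$ on $\Jcal$} if it minimizes $\|A(u-w)\|_2^2$ over $w\in\Pcal$ with $\supp(w)\subseteq\Jcal$. Given the data $Az$ with $z\in\Pcal$, {\em constrained matching pursuit} starts from $x^0=0$ and $\Jcal_0=\emptyset$. It picks an index $j$ minimizing $f^*_j(z,x^k)$, sets $\Jcal_{k+1}=\Jcal_k\cup\{j\}$, and takes for $x^{k+1}$ a best fit of $z$ on $\Jcal_{k+1}$. As in \cite{SM}, best fits are assumed to exist. {\em Exact support recovery} of $z$ means that every run reaches $\Jcal_k=\supp(z)$. {\em Exact vector recovery} means that, in addition, $z$ is the only best fit on $\supp(z)$.

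The uniform recovery theorem establishes the following condition.
\begin{itemize}
\item[$(\mathbf H)$] Whenever $0\ne u\in\Sigma_K\cap\Pcal$, $\Jcal\subset\supp(u)$, and $v$ is a best fit of $u$ on $\Jcal$,
\begin{equation}\label{eqn:H}
 \min_{j\in\supp(u)\setminus\Jcal}f^*_j(u,v)\,<\,\min_{i\notin\supp(u)}f^*_i(u,v).
\end{equation}
\end{itemize}
For completeness, we recall from \cite[Section 3]{SM} why it yields recovery.

\begin{proposition}\label{prop:H}
Let $0\ne u\in\Sigma_K\cap\Pcal$. If \eqref{eqn:H} holds for every $\Jcal\subset\supp(u)$ and every best fit $v$ of $u$ on $\Jcal$, then every run recovers $\supp(u)$ in $|\supp(u)|$ steps.
\end{proposition}

\begin{proof}
The step $s=0$ gives $f^*_j(u,v)\le\|A(u-v)\|_2^2$ for all $j$, and equality holds for $j\in\Jcal$ because $v$ is a best fit. By \eqref{eqn:H}, every minimizing index therefore lies in $\supp(u)\setminus\Jcal$. The claim follows by induction on the steps.
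\end{proof}

Once $u$ and $v$ are fixed, we use the abbreviations
\[
 h:=u-v,\qquad t_j:=\langle Ah,A_{\bullet j}\rangle .
\]
The {\em gain} of a step $s\in\mathbb R$ along coordinate $j$, feasible or not, is
\begin{equation}\label{eqn:gain}
 q_j(s)\,:=\,\|Ah\|_2^2-\|Ah-sA_{\bullet j}\|_2^2\,=\,2st_j-s^2\,\le\,t_j^2 .
\end{equation}
Thus \eqref{eqn:H} says that some feasible step along a coordinate in $\supp(u)\setminus\Jcal$ gains more than every feasible step along a coordinate outside $\supp(u)$.

%----------------------------------------------------------------------
\section{Exact Vector Recovery on $\mathbb R^N$ for a Fixed Support: A Rational Counterexample} \label{sect:fixed}

For $\Pcal=\mathbb R^N$, the best gain along coordinate $j$ is $t_j^2$, and the algorithm is the OMP. Tropp's condition \cite{Tropp} for a support $\Scal$ is $\|(A_{\bullet\Scal}^TA_{\bullet\Scal})^{-1}A_{\bullet\Scal}^TA_{\bullet\Scal^c}\|_1<1$, where $\|\cdot\|_1$ is the largest $\ell_1$-norm of a column. The next theorem shows that it is not necessary for recovering the vectors whose support is exactly $\Scal$. As in the example of \cite[Theorem 3.2]{MoShen}, we make the wrong correlation a convex combination of the right ones. We then arrange that the right ones can never all be equal.

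\begin{theorem}[{\cite[Theorem 5.2]{SM}}]\label{thm:counter}
Let $\Scal\subset\{1,2,3,4\}$ have three elements. There is an invertible $A\in\mathbb R^{4\times4}$ with unit columns such that $\|(A_{\bullet\Scal}^TA_{\bullet\Scal})^{-1}A_{\bullet\Scal}^TA_{\bullet\Scal^c}\|_1=1$ and the OMP achieves exact vector recovery of every $u$ with $\supp(u)=\Scal$.
\end{theorem}

\begin{proof}
After relabeling, $\Scal=\{1,2,3\}$. The matrix
\[
 A=\begin{bmatrix}1&0&1/2&1/2\\0&1&1/2&1/2\\0&0&1/2&7/10\\0&0&1/2&-1/10\end{bmatrix},
 \qquad\text{for which}\qquad
 A^TA_{\bullet\Scal}=\begin{bmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\\1/2&1/2&4/5\end{bmatrix},
\]
is invertible and has unit columns. For every $h$ supported in $\Scal$, the vector $t=A^TAh$ satisfies
\[
 t_4=\tfrac15t_1+\tfrac15t_2+\tfrac35t_3,\qquad h_3=2t_3-t_1-t_2 .
\]
The first identity says that $(A_{\bullet\Scal}^TA_{\bullet\Scal})^{-1}A_{\bullet\Scal}^TA_{\bullet4}=(\frac15,\frac15,\frac35)^T$, which has $\ell_1$-norm one.

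Let $\supp(u)=\Scal$, let $v$ be the best fit of $u$ on some $\Jcal\subset\Scal$, and let $h=u-v\ne0$. The normal equations give $t_j=0$ for $j\in\Jcal$. Also $\rho:=\max_{j\in\Scal}|t_j|>0$, since $\langle t,h\rangle=\|Ah\|_2^2>0$. By the first identity, $|t_4|<\rho$ unless $t_1=t_2=t_3=\pm\rho$. In that case the second identity gives $h_3=0$, so $v_3=u_3\ne0$. Then $3\in\Jcal$ and $t_3=0$, a contradiction. Hence $|t_4|<\rho=\max_{j\in\Scal\setminus\Jcal}|t_j|$, which is \eqref{eqn:H}. Proposition~\ref{prop:H} and the invertibility of $A$ complete the proof.
\end{proof}

%----------------------------------------------------------------------
\section{Uniform Exact Recovery on Convex, CP Admissible Sets via Trial Steps} \label{sect:uniform}

A nonempty set $\Pcal$ is {\em CP admissible} if $\pi_\Jcal(x)\in\Pcal$ whenever $x\in\Pcal$ and $\Jcal\subseteq\supp(x)$. Fix a partition $\Lcal_1,\Lcal_+,\Lcal_-$ of $\{1,\ldots,N\}$, with empty parts allowed, and let
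\[
 \mathcal C:=\{x\in\mathbb R^N\mid x_i\ge0\text{ for }i\in\Lcal_+,\ \ x_i\le0\text{ for }i\in\Lcal_-\}.
\]
The recovery conditions involve two constants.

\begin{definition}[{\cite[Definition 6.1]{SM}}]
In both parts below, $(u,v)$ ranges over all pairs in $\Sigma_K\cap\Pcal$ with $\supp(v)\subset\supp(u)$.
\begin{itemize}
\item[(i)] A number $\delta\in(0,1)$ has {\em Property RI} on $\Pcal$ if $(1-\delta)\|h\|_2^2\le\|Ah\|_2^2$.
\item[(ii)] A number $\theta>0$ has {\em Property RO} on $\Pcal$ if, for each $i\notin\supp(u)$, the number $\theta\|h\|_2$ is an upper bound for $|t_i|$ when $i\in\Lcal_1$, for $(t_i)_+$ when $i\in\Lcal_+$, and for $(t_i)_-$ when $i\in\Lcal_-$.
\end{itemize}
\end{definition}

All the estimates we need are in the following lemma. The step in part (ii) is not required to be feasible, and this is why no classification of coordinates arises.

\begin{lemma}\label{lem:gain}
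Let $\Pcal\subseteq\mathcal C$ be convex and CP admissible, let $\delta$ and $\theta$ have Properties RI and RO on $\Pcal$, and put $\alpha:=1-\delta$. For $u,\Jcal,v$ as in $(\mathbf H)$:
\begin{itemize}
\item[(i)] $q_i(s)\le\theta^2\|h\|_2^2$ for all $i\notin\supp(u)$ and $s\in\mathbb I_i(v)$;
\item[(ii)] $q_j(\alpha u_j)\ge\alpha^2\|h\|_2^2/K>0$ for some $j\in\supp(u)\setminus\Jcal$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $v_i=0$, the number $s$ is the $i$th entry of $v+s\,\mathbf e_i\in\mathcal C$. Property RO thus gives $st_i\le|s|\,\theta\|h\|_2$, and so $q_i(s)\le2|s|\,\theta\|h\|_2-s^2\le\theta^2\|h\|_2^2$.

(ii) Let $\Tcal:=\supp(u)\setminus\Jcal$. The segment from $v$ to $\pi_\Jcal(u)$ lies in $\Pcal$ and is supported in $\Jcal$. As $v$ is a best fit, the derivative of $\|A(u-\cdot)\|_2^2$ at $v$ along this segment, namely $-2\sum_{j\in\Jcal}t_jh_j$, is nonnegative. Since $h$ equals $u$ outside $\Jcal$,
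\[
 \sum_{j\in\Tcal}t_ju_j\,\ge\,\sum_{j=1}^Nt_jh_j\,=\,\|Ah\|_2^2\,\ge\,\alpha\|h\|_2^2 .
\]
Therefore
\[
 \sum_{j\in\Tcal}q_j(\alpha u_j)\,=\,2\alpha\sum_{j\in\Tcal}t_ju_j-\alpha^2\sum_{j\in\Tcal}h_j^2\,\ge\,\alpha^2\|h\|_2^2\,>\,0,
\]
and this sum has at most $K$ terms.
\end{proof}

To state the theorem in its original form, let $\Pcal$ be closed and convex. For $v\in\Pcal$, the set $\mathbb I_j(v)$ is then a closed interval with endpoints $a_j\le0\le b_j$, possibly infinite. For $u,v\in\Pcal$ with $\supp(v)\subseteq\Jcal\subset\supp(u)$, the hypotheses refer to the following subsets of $\supp(u)\setminus\Jcal$:
\begin{align*}
 \Lcal^0_a&:=\{j\mid a_j=0<b_j,\ t_j\le b_j\}, & \Lcal^-_a&:=\{j\mid t_j<a_j<0\}, & \Lcal_0&:=\{j\mid a_j=b_j=0\},\\
 \Lcal^0_b&:=\{j\mid a_j<0=b_j,\ t_j\ge a_j\}, & \Lcal^+_b&:=\{j\mid t_j>b_j>0\}.
\end{align*}

\begin{theorem}[{\cite[Theorem 6.1]{SM}}]\label{thm:main}
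Let $\Pcal\subseteq\mathcal C$ be closed, convex and CP admissible, let $A$ have unit columns, and let $\delta$ and $\theta$ have Properties RI and RO on $\Pcal$. Assume that whenever $u,v\in\Pcal$ and $\supp(v)\subseteq\Jcal\subset\supp(u)$,
\begin{itemize}
\item[C1.] $\Lcal_0=\emptyset$, $u_j>0$ on $\Lcal^0_a$, and $u_j<0$ on $\Lcal^0_b$;
\item[C2.] $(1-\delta)\sqrt\mu>\sqrt K\,\theta$, where $\displaystyle \mu:=\min\Big(1,\ \min_{j\in\Lcal^-_a}\frac{a_j}{t_j},\ \min_{j\in\Lcal^+_b}\frac{b_j}{t_j}\Big)\in(0,1]$.
\end{itemize}
Then $(\mathbf H)$ holds.
\end{theorem}

\begin{remark}
In \cite{SM}, the set $\Pcal$ is also required to be irreducible (no coordinate vanishes identically on it) and to have conic hull $\mathcal C$. We use only the inclusion $\Pcal\subseteq\mathcal C$. Moreover, we use C1 and C2 only when $u\in\Sigma_K$ and $v$ is a best fit, and then at a single index.
\end{remark}

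\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u,\Jcal,v$ be as in $(\mathbf H)$, and take $j$ from Lemma~\ref{lem:gain}(ii). By \eqref{eqn:gain},
\[
 u_jt_j>0\qquad\text{and}\qquad t_j^2\ge\alpha^2\|h\|_2^2/K .
\]
We claim that $\mu t_j\in\mathbb I_j(v)$. Suppose $u_j,t_j>0$; the negative case is symmetric, with the roles of $a_j$ and $b_j$ exchanged. If $b_j=0$, then $j\in\Lcal_0\cup\Lcal^0_b$, contrary to C1. So $b_j>0$, and either $t_j\le b_j$ or $j\in\Lcal^+_b$. In both cases $0<\mu t_j\le b_j$, which proves the claim. By C2, this feasible step has gain
\[
 q_j(\mu t_j)\,=\,\mu(2-\mu)\,t_j^2\,\ge\,\mu\,\alpha^2\|h\|_2^2/K\,>\,\theta^2\|h\|_2^2 .
\]
Together with Lemma~\ref{lem:gain}(i), this gives \eqref{eqn:H}.
\end{proof}

\subsection{Box Case}

On a box, the trial step of Lemma~\ref{lem:gain}(ii) is itself feasible, so the factor $\sqrt\mu$ can be dropped. The case $\Pcal=\mathcal C$ of the next result is \cite[Corollary 6.1]{SM}.

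\begin{corollary}\label{coro:box}
Let $\Pcal\subseteq\mathcal C$ be a Cartesian product of closed, possibly unbounded intervals containing zero. If $\delta$ and $\theta$ have Properties RI and RO on $\Pcal$ and $1-\delta>\sqrt K\,\theta$, then $(\mathbf H)$ holds.
\end{corollary}

\begin{proof}
The set $\Pcal$ is convex and CP admissible. Let $u,\Jcal,v$ be as in $(\mathbf H)$, and take $j$ from Lemma~\ref{lem:gain}(ii). Since $v_j=0$ and $\alpha u_j$ lies between $0$ and $u_j$, the step $\alpha u_j$ is feasible. Its gain is at least $\alpha^2\|h\|_2^2/K>\theta^2\|h\|_2^2$, and Lemma~\ref{lem:gain}(i) gives \eqref{eqn:H}.
\end{proof}

The following example shows that the corollary is not a special case of Theorem~\ref{thm:main}.

\begin{example}
Let the columns of $A\in\mathbb R^{4\times5}$ be the vertices of a regular simplex inscribed in the unit sphere, so that distinct columns have inner product $-\frac14$. Let $K=2$ and $\Pcal=[-1,1]^4\times[-\frac1{32},\frac1{32}]$, which forces $\mathcal C=\mathbb R^5$. The constants $\delta=\frac14$ and $\theta=\frac{\sqrt2}4$ have Properties RI and RO, and Corollary~\ref{coro:box} applies because $\frac34>\frac12$.

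However, C2 fails for every valid choice of $\delta$ and $\theta$. The pair $u=\mathbf e_1$, $v=0$ shows that $\theta\ge\frac14$. For $u=-\mathbf e_1+\frac1{32}\mathbf e_5$, $v=0$ and $\Jcal=\emptyset$, we have $t_5=\frac9{32}$ and $b_5=\frac1{32}$, so $\mu\le\frac19$. Hence $(1-\delta)\sqrt\mu<\frac13<\frac{\sqrt2}4\le\sqrt K\,\theta$.
\end{example}

%----------------------------------------------------------------------
\section{Conclusions} \label{sect:conclusion}

The uniform recovery theorem for constrained matching pursuit follows from one averaging inequality and the feasibility of one step. The piecewise formula for $f^*_j$, the auxiliary estimates \cite[Lemmas 6.1--6.3]{SM}, and the structure theory of CP admissible sets are not needed. On boxes, the same argument gives recovery under the condition known for cones. A natural next question is which other convex CP admissible sets share this property.

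\end{document}
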